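\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
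\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Uniqueness Threshold for Optimal Control of Tides]{Uniqueness Threshold and Sufficient Conditions of Optimality for the Two Dimensional Tidal Dynamics System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tidal dynamics system, optimal control, global optimality, nonuniqueness, second order conditions}
\subjclass[2020]{49K20, 49J20, 35Q35}

\begin{abstract}
We study a tracking problem for the two dimensional tidal dynamics system in a bounded basin, with unconstrained distributed controls in $\mathrm{L}^2(0,T;\HH^{-1})$ and a cost that includes the dissipation of energy. Let $r$ be the friction factor and let $R$ be the size of the data on time windows of length $\tau=\min\{1,T\}$. For every $T>0$, we prove that the optimal control is unique if $r\sqrt{\tau}R\le c_*$, and that some data with $r\sqrt{\tau}R\le C_*$ admit two optimal controls. The constants do not depend on $T$ or $r$, and they are uniform as the viscosity tends to zero. Below the threshold, global optimality is equivalent to the first order condition together with an explicit bound on the adjoint variable. This bound is automatic if, in addition, $T$ does not exceed a time $T_0$ independent of the data. For arbitrary data and horizons, we correct the known adjoint system and characterize local quadratic growth by a second order condition.
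\end{abstract}
\maketitle

\section{Introduction}\label{sec1}

Optimal controls of fluid flows are usually computed from first order necessary conditions, written in terms of an adjoint variable (cf. \cite{AT}). The state equations are nonlinear, so a solution of these conditions need not be optimal, and the optimal control need not be unique. In this article we determine, up to constant factors and for every time horizon, how large the data must be for uniqueness to fail in a model of ocean tides.

Let us describe the model, which goes back to Marchuk and Kagan \cite{MK}. The basin $\Omega\subset\R^2$ is a bounded connected open set with smooth boundary. Its depth $h\in\mathrm{C}^1(\overline\Omega)$ satisfies $\lambda:=\min h>0$. After an extension $\bw^0$ of the boundary flow is subtracted, the tidal flow $\bu$ and the elevation $\xi$ satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
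\partial_t\bu+\A\bu+\gamma\, b(\bu+\bw^0)+\nabla\xi&=\ff+\U &&\text{in } Q:=\Omega\times(0,T),\\
\partial_t\xi+\dv(h\bu)&=0&&\text{in } Q,\\
\bu&=\mathbf 0&&\text{on }\partial\Omega\times(0,T),\\
\bu(0)=\bu_0,\quad \xi(0)&=\xi_0&&\text{in }\Omega,
\end{aligned}\right.
\end{equation}
where
\[
\A\bu=-\alpha\Delta\bu+\beta\,\mathbf k\times\bu,\qquad \mathbf k\times\bu=(-u_2,u_1),\qquad b(y)=|y|y,\qquad\gamma=r/h .
\]
Here $\alpha>0$ is the viscosity, $\beta$ the Coriolis parameter, $r>0$ the bottom friction factor, $\ff$ a given force and $\U$ the control. Global weak solvability is established in \cite{MK,MMS}.

We next recall what is known about the control of \eqref{state}. For the cost functional \eqref{cost} below, Mohan \cite{M} proved that optimal controls exist. His main result \cite[Theorem 3.4]{M} is the necessary condition $\U^*=\Delta\bp$, where $\bp$ is the adjoint variable. He also stated a uniqueness result for short times \cite[Theorem 3.8]{M}. Its hypothesis forces $\alpha^2$ to exceed a constant depending on $\Omega$, however small $T$ is. Dynamic programming and the maximum principle are treated in \cite{M2}, and a stochastic control problem in \cite{AMM}.

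We go from necessity to sufficiency for the problem of \cite{M}. Put $\tau=\min\{1,T\}$, and let $R$ be the norm \eqref{R} of the data, taken over time windows of length $\tau$. Theorem \ref{main} provides constants $c_*,C_*,T_0$, depending only on $\Omega$, $h$ and an upper bound for $\alpha+|\beta|$, with the following properties.
\begin{itemize}
\item If $r\sqrt\tau R\le c_*$, the optimal control is unique. It is characterized by $\U=\Delta\bp$ and an explicit bound on $\bp$. This covers periodic forcing of small amplitude over arbitrarily long horizons.
\item If also $T\le T_0$, the condition $\U=\Delta\bp$ alone is necessary and sufficient for global optimality. This covers data of any size and any viscosity over a short enough horizon.
\item For every $T>0$, some data with $r\sqrt\tau R\le C_*$ admit two optimal controls, and some admit a solution of the first order condition that is not locally optimal.
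\end{itemize}
The uniqueness threshold for $R$ is therefore of exact order $r^{-1}\max\{1,T^{-1/2}\}$. For $T>T_0$ we do not know whether the bound on $\bp$ can be omitted. For arbitrary data and horizons, Theorem \ref{second} gives second order conditions with no gap. These contain a nonquadratic term supported where the water is at rest.

One correction to \cite{M} is needed. That paper takes the derivative of $b$ to be multiplication by $2|y|$, which is valid only in directions parallel to $y$. The correct matrix is well known (see, e.g., \cite[(2.16)]{AkM}). With the scalar formula the necessary condition can fail (Remark \ref{wrong}), so we derive it afresh.

Several ideas come from work on other equations. Ahmad Ali, Deckelnick and Hinze \cite{ADH,ADH2} showed that a small adjoint state certifies global optimality in semilinear elliptic problems; Lemma \ref{crit} is a criterion of their type. Fixed point arguments for the optimality system that are uniform in $T$ were used for semilinear heat equations in \cite{PZ,P2}, and recently for the Burgers equation in \cite{TZZ}. Exponential weights in time appear in \cite{GSS}. Nonuniqueness was found by Pighin \cite{P1} for semilinear elliptic problems, and by Christof and Hafemeyer \cite{CH} for general tracking problems through the convexity of Chebyshev sets \cite{K,As}. We make the latter approach quantitative. Second order conditions for nonsmooth elliptic problems are developed in \cite{CNR,N}, and we use the usual contradiction argument for them (cf. \cite{CT}).

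The main additional ingredient is a bound for \emph{all} solutions of the optimality system on short horizons (Lemma \ref{short}). It uses a cancellation between the state and adjoint energy identities, of a kind familiar for linear problems (cf. \cite{LSTY}). We combine it with the duality identity so that the cubic friction terms can be controlled together. Long horizons require a local estimate for the adjoint elevation, whose equation has no damping (Lemma \ref{long}).

Section \ref{sec2} contains the functional setting and the estimates for the state system. In Section \ref{sec3} we formulate the control problem, derive the adjoint system, prove the main theorem and then treat second order conditions.

\section{Mathematical Formulation}\label{sec2}

We fix $a_0\ge\alpha+|\beta|$ and keep the notation $\tau=\min\{1,T\}$. The letters $C,c$ denote positive constants depending \emph{only on $\Omega$, $h$ and $a_0$}. Constants that may depend on other quantities are denoted by $K$. This section and Subsections \ref{ex} and \ref{ad} also apply to the linear case $r=0$.

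\subsection{Functional setting}
Spaces of $\R^2$-valued functions are written $\LL^q$, $\HH^1_0$ and $\HH^{-1}$. We use $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of square integrable functions on $\Omega$, and $\langle\cdot,\cdot\rangle$ for the duality between $\HH^{-1}(\Omega)$ and $\HH_0^1(\Omega)$. The norm dual to $\|\nabla\cdot\|$ is $\|\cdot\|_{-1}$, with inner product $\langle\V,(-\Delta)^{-1}\U\rangle$. We have $\|\dv\bv\|\le\|\nabla\bv\|$ on $\HH_0^1(\Omega)$. Multiplication by $h$ or $1/h$ is bounded on $\HH_0^1(\Omega)$ and on $\HH^{-1}(\Omega)$.

For a compact interval $I$, let
\[
\WW(I)=\{\bv\in\mathrm L^2(I;\HH^1_0(\Omega)):\partial_t\bv\in\mathrm L^2(I;\HH^{-1}(\Omega))\}
\]
with its Hilbert norm. We set
\[
\WW=\WW([0,T]),\qquad \WW_0=\{\bv\in\WW:\bv(0)=\mathbf 0\},\qquad \UU=\mathrm L^2(0,T;\HH^{-1}(\Omega)).
\]
The following standard facts can be found in \cite[Chapters I and III]{T}. The space $\WW(I)$ embeds in $\mathrm C(I;\LL^2(\Omega))$, and the product rule holds for the inner product of two of its elements. Ladyzhenskaya's inequality
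\begin{equation}\label{lady}
\|\bv\|_{\LL^4}^2\le\sqrt2\,\|\bv\|\|\nabla\bv\|,\qquad\bv\in\HH_0^1(\Omega),
\end{equation}
then gives $\WW(I)\subset\LL^4(\Omega\times I)$. Both embedding constants depend only on $\Omega$ and a lower bound for $|I|$. By the Aubin--Lions theorem and interpolation, $\WW$ embeds compactly in $\LL^q(Q)$ for $q<4$. Finally, Ne\v cas' inequality states that
\begin{equation}\label{necas}
\|\phi\|\le C\|\nabla\phi\|_{-1}\quad\text{for }\phi\in\mathrm L^2(\Omega)\text{ with }\textstyle\int_\Omega\phi=0 .
\end{equation}

\subsection{Linear operator}
Let $\widetilde\A\bp=-\alpha\Delta\bp-\beta\,\mathbf k\times\bp$. For $\bv,\bp\in\HH_0^1(\Omega)$, we have
\[
\langle\A\bv,\bp\rangle=\langle\widetilde\A\bp,\bv\rangle,\qquad\langle\A\bv,\bv\rangle=\alpha\|\nabla\bv\|^2,\qquad\|\A\bv\|_{-1}+\|\widetilde\A\bv\|_{-1}\le C\|\nabla\bv\|.
\]

\subsection{Nonlinear operator}
The map $b:\R^2\to\R^2$ is of class $\mathrm C^1$, with
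\begin{equation}\label{bprime}
b'(y)=|y|\,(\mathrm{Id}+n\otimes n)\quad\text{for }y\ne0,\ n=y/|y|,\qquad b'(0)=0 .
\end{equation}
It is not twice differentiable at the origin. We define $\rho(y,v)=b(y+v)-b(y)-b'(y)v$ and
\[
b''(y;v)=\begin{cases}2(n\cdot v)v+\big(|v|^2-(n\cdot v)^2\big)n,&y\ne0,\\ 2|v|v,&y=0.\end{cases}
\]

\begin{lemma}\label{b}
For $y,\tilde y,v\in\R^2$, the following hold.
\begin{enumerate}
\item[(i)] The matrix $b'(y)$ is symmetric, $0\le b'(y)\le2|y|\,\mathrm{Id}$ and $b'(y)y=2b(y)$. In particular, $b$ is monotone.
\item[(ii)] $|b'(y)-b'(\tilde y)|\le2|y-\tilde y|$ and $|\rho(y,v)|\le|v|^2$.
\item[(iii)] If $s_k\to0^+$ and $v_k\to v$, then $2s_k^{-2}\rho(y,s_kv_k)\to b''(y;v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is read off from \eqref{bprime}. Let $y\ne0$. In the basis $(n,n^\perp)$, the derivative of $b'$ at $y$ along a unit vector $(v_1,v_2)$ is $\left(\begin{smallmatrix}2v_1&v_2\\v_2&v_1\end{smallmatrix}\right)$. Its norm is $\frac32|v_1|+(1-\frac34v_1^2)^{1/2}$. This is at most $2$, because
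\[
(2-\tfrac32|v_1|)^2-(1-\tfrac34v_1^2)=3(1-|v_1|)^2\ge0 .
\]
Integration along segments proves (ii). Part (iii) is Taylor's formula if $y\neq0$, and follows from $\rho(0,v)=b(v)$ if $y=0$.
\end{proof}

By (i), H\"older's inequality and the embedding $\HH^1_0\subset\LL^4$,
\begin{equation}\label{bH}
\|b'(\bw)\bv\|_{-1}\le C\|\bw\|\|\nabla\bv\|,\qquad\bw\in\LL^2(\Omega),\ \bv\in\HH_0^1(\Omega).
\end{equation}

\subsection{Global existence and uniqueness}
We always assume that
\[
(\bu_0,\xi_0)\in\LL^2(\Omega)\times\mathrm L^2(\Omega),\qquad\ff\in\UU,\qquad\bw^0\in\mathrm L^\infty(0,T;\LL^2(\Omega))\cap\LL^4(Q),
\]
and we write $\bw=\bu+\bw^0$. A \emph{weak solution} is a pair $(\bu,\xi)\in\WW\times\mathrm H^1(0,T;\mathrm L^2(\Omega))$ satisfying \eqref{state}, with the first equation understood in $\UU$. Each $\U\in\UU$ gives exactly one weak solution (\cite{MK,MMS}; see \cite[Theorem 2.5]{M}).

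It is convenient to use the flow as the independent variable. Every $\bu\in\WW$ with $\bu(0)=\bu_0$ gives a weak solution if we put
\begin{equation}\label{param}
\xi(t)=\xi_0-\int_0^t\dv(h\bu)\dd s,\qquad \U=G(\bu)-\ff,\qquad G(\bu):=\partial_t\bu+\A\bu+\gamma b(\bw)+\nabla\xi .
\end{equation}
Monotonicity gives $b(\bw)\cdot\bu\ge b(\bw^0)\cdot\bu$. Hence testing \eqref{state} with $\bu$ yields
\begin{equation}\label{energy}
\frac12\ddt\|\bu\|^2\le\big(\|\xi\|+\|\ff+\U\|_{-1}\big)\|\nabla\bu\|+\frac r\lambda\|\bw^0\|_{\LL^4}^2\|\bu\| .
\end{equation}

\subsection{The linearized system}
Let $(\bu,\xi)$ and $(\bu+\bv,\xi+\eta)$ be weak solutions with the same data and with controls $\U$ and $\U+\V$. Then $\bv\in\WW_0$ and $\eta(0)=0$, and the increments solve the linearized system with a remainder:
\begin{equation}\label{lin}
\partial_t\bv+\A\bv+\gamma b'(\bw)\bv+\nabla\eta=\V-\gamma\rho(\bw,\bv),\qquad\partial_t\eta+\dv(h\bv)=0 .
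\end{equation}
We measure them by
\[
\N(\bv,\eta,\V)^2=\int_0^T\big(\|\bv\|^2+\|\nabla\bv\|^2+\|\eta\|^2+\|\V\|_{-1}^2\big)\dd t+\|\bv(T)\|^2+\|\eta(T)\|^2 .
\]

\begin{lemma}\label{diff}
In this situation,
\begin{equation}\label{L4}
\int_0^T\|\bv\|_{\LL^4}^2\dd t\le2\sqrt\tau\,\N(\bv,\eta,\V)^2 .
\end{equation}
Moreover, there is $K$ independent of $\V$ such that $K^{-1}\|\V\|_\UU\le\|\bv\|_\WW\le K\|\V\|_\UU$ whenever one of these two norms is at most $1$.
\end{lemma}
\begin{proof}
Since $b'(\bw)\bv+\rho(\bw,\bv)=b(\bw+\bv)-b(\bw)$, monotonicity gives
\begin{equation}\label{env}
\frac12\ddt\|\bv\|^2+\alpha\|\nabla\bv\|^2\le(\|\eta\|+\|\V\|_{-1})\|\nabla\bv\|.
\end{equation}
Integrating, we get $\max_t\|\bv(t)\|^2\le2\N^2$. Therefore
\[
\int_0^T\|\bv\|\|\nabla\bv\|\dd t\le\min\{\tfrac12,\sqrt{2T}\}\,\N^2\le\sqrt{2\tau}\,\N^2,
\]
and \eqref{L4} follows from \eqref{lady}.

Next, add $\frac12\ddt\|\eta\|^2\le C\|\eta\|\|\nabla\bv\|$ to \eqref{env}. Young's and Gronwall's inequalities bound $\max_t(\|\bv\|+\|\eta\|)$ and $\|\nabla\bv\|_{\LL^2(Q)}$, and hence $\|\bv\|_{\LL^4(Q)}$, by $K\|\V\|_\UU$. Under either smallness assumption we have $\|\bv\|_{\LL^4(Q)}\le K$, so $\|\rho(\bw,\bv)\|_{\LL^2(Q)}\le K\|\bv\|_{\LL^4(Q)}$. The two bounds follow from \eqref{bH} on solving \eqref{lin} for $\partial_t\bv$ and for $\V$, respectively.
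\end{proof}

\section{Optimal Control Problem}\label{sec3}

Let the targets $\bu_d\in\LL^2(Q)$, $\xi_d\in\mathrm L^2(Q)$, $\bu^f\in\LL^2(\Omega)$ and $\xi^f\in\mathrm L^2(\Omega)$ be given. As in \cite{M}, the cost functional is
\begin{equation}\label{cost}
\begin{aligned}
\J(\bu,\xi,\U)&=\frac12\int_0^T\big(\|\bu-\bu_d\|^2+\|\nabla\bu\|^2+\|\xi-\xi_d\|^2+\|\U\|_{-1}^2\big)\dd t\\
&\quad+\frac12\|\bu(T)-\bu^f\|^2+\frac12\|\xi(T)-\xi^f\|^2 .
\end{aligned}
\end{equation}

\begin{definition}
A triplet $(\bu,\xi,\U)$ is \emph{admissible} if $\U\in\UU$ and $(\bu,\xi)$ is the corresponding weak solution. It is \emph{optimal} if it minimizes $\J$ among all admissible triplets. It is \emph{locally optimal} if it minimizes $\J$ among those with controls in some neighbourhood of $\U$ in $\UU$.
\end{definition}

In view of \eqref{param}, we also write $\J(\bu)$ for the cost. By Lemma \ref{diff}, local optimality can equivalently be defined with neighbourhoods of $\bu$ in $\WW$.

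\subsection{Existence of an optimal control}\label{ex}
Existence is known \cite[Theorem 3.2]{M}. We record the underlying compactness for later use.

\begin{lemma}\label{comp}
A sequence of admissible triplets with bounded cost has a subsequence such that $\bu_k\rightharpoonup\bu$ in $\WW$, $G(\bu_k)\rightharpoonup G(\bu)$ in $\UU$ and $\J(\bu)\le\liminf\J(\bu_k)$. In particular, an optimal triplet exists.
\end{lemma}
\begin{proof}
The cost and \eqref{energy} bound $\bu_k$ in $\mathrm L^2(0,T;\HH^1_0)\cap\mathrm L^\infty(0,T;\LL^2)$, hence in $\LL^4(Q)$. The equation then bounds it in $\WW$. A subsequence converges weakly in $\WW$ and almost everywhere, so $b(\bu_k+\bw^0)\rightharpoonup b(\bu+\bw^0)$ in $\LL^2(Q)$. The other terms of $G$, the elevation and the traces at $t=0,T$ are continuous affine functions of $\bu$. We conclude by the weak lower semicontinuity of norms.
\end{proof}

\subsection{The adjoint system}\label{ad}
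We call an admissible triplet an \emph{extremal} if there is $(\bp,\varphi)\in\WW\times\mathrm H^1(0,T;\mathrm L^2(\Omega))$ such that
\begin{equation}\label{adj}
\left\{\begin{aligned}
-\partial_t\bp+\widetilde\A\bp+\gamma b'(\bw)\bp-h\nabla\varphi&=\bu-\bu_d-\Delta\bu,\\
-\partial_t\varphi-\dv\bp&=\xi-\xi_d,\\
\bp(T)=\bu(T)-\bu^f,\quad\varphi(T)&=\xi(T)-\xi^f,
\end{aligned}\right.\qquad\text{and}\qquad\U=\Delta\bp .
\end{equation}
The pair $(\bp,\varphi)$ is then determined by the triplet.

\begin{theorem}\label{first}
Every locally optimal triplet is an extremal. If $(\bu,\xi,\U)$ is an extremal and $(\bu+\bv,\xi+\eta,\U+\V)$ is admissible, then
\begin{equation}\label{inc}
\J(\bu+\bv)-\J(\bu)=\frac12\N(\bv,\eta,\V)^2-\int_Q\gamma\,\bp\cdot\rho(\bw,\bv).
\end{equation}
\end{theorem}
\begin{proof}
For any admissible triplet, define $\bp=\Delta^{-1}\U\in\mathrm L^2(0,T;\HH^1_0)$ and
\begin{align*}
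\varphi(t)&=\xi(T)-\xi^f+\int_t^T(\dv\bp+\xi-\xi_d)\dd s,\\
\mathbf g&=\bu-\bu_d-\Delta\bu-\widetilde\A\bp-\gamma b'(\bw)\bp+h\nabla\varphi .
\end{align*}
By \eqref{bH}, $\mathbf g\in\UU$. Expanding the squares shows that $\J(\bu+\bv)-\J(\bu)-\frac12\N^2$ equals
\[
\int_0^T\big[\langle\bu-\bu_d-\Delta\bu,\bv\rangle+(\xi-\xi_d,\eta)-\langle\V,\bp\rangle\big]\dd t+(\bu(T)-\bu^f,\bv(T))+(\varphi(T),\eta(T)).
\]
We substitute $\V$ from \eqref{lin}. The terms containing $\eta$ add up to
\[
-\int_0^T(\partial_t\varphi,\eta)\dd t+(\varphi(T),\eta(T))=\int_0^T(\varphi,\partial_t\eta)\dd t=\int_0^T\langle h\nabla\varphi,\bv\rangle\dd t .
\]
Thus \eqref{inc} holds with the following additional term on the right:
\[
\mathcal L(\bv)=\int_0^T\big[\langle\mathbf g,\bv\rangle-\langle\partial_t\bv,\bp\rangle\big]\dd t+(\bu(T)-\bu^f,\bv(T)).
\]
Take first $\bv$ compactly supported in time, and then integrate by parts for general $\bv$. This shows that $\mathcal L$ vanishes on $\WW_0$ if and only if $\bp\in\WW$, $-\partial_t\bp=\mathbf g$ and $\bp(T)=\bu(T)-\bu^f$, that is, if and only if the triplet is an extremal. This proves \eqref{inc}. Every $\bv\in\WW_0$ is allowed by \eqref{param}, and the right side of \eqref{inc} is $O(\|\bv\|_\WW^2)$ as $\bv\to\mathbf 0$. Hence local optimality forces $\mathcal L=0$.
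\end{proof}

\subsection{Necessary and sufficient conditions of global optimality}
A \emph{window} is a closed interval $I\subset[0,T]$ of length $\tau$. We define the size $R\ge0$ of the data by
\begin{equation}\label{R}
\begin{aligned}
R^2&=\|\bu_0\|^2+\|\xi_0\|^2+\|\bu^f\|^2+\|\xi^f\|^2+\|\bw^0\|^2_{\mathrm L^\infty(0,T;\LL^2)}\\
&\quad+\sup_{I}\Big\{\|\bw^0\|_{\LL^4(\Omega\times I)}^2+\int_I\big(\|\ff\|_{-1}^2+\tau\|\bu_d\|^2+\tau\|\xi_d\|^2\big)\dd t\Big\},
\end{aligned}
\end{equation}
where the supremum is over all windows. Our main result is the following.

\begin{theorem}\label{main}
There exist $T_0\in(0,1]$ and $0<c_*<C_*$, depending only on $\Omega$, $h$ and $a_0$, such that the following statements hold for all $T>0$ and $r>0$.
\begin{enumerate}
\item[(i)] If $r\sqrt\tau R\le c_*$, there is exactly one optimal triplet $(\bu^*,\xi^*,\U^*)$. An admissible triplet is optimal if and only if it is an extremal and
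\begin{equation}\label{small}
r\sqrt\tau\max_{t\in[0,T]}\|\bp(t)\|\le\lambda/8 .
\end{equation}
Moreover, every admissible triplet satisfies
\[
\J(\bu,\xi,\U)\ge\J(\bu^*,\xi^*,\U^*)+\tfrac14\|\U-\U^*\|_\UU^2 .
\]
\item[(ii)] If $r\sqrt\tau R\le c_*$ and $T\le T_0$, there is exactly one extremal. Thus \eqref{adj} alone is necessary and sufficient for optimality.
\item[(iii)] There are data with $r\sqrt\tau R\le C_*$ for which some extremal is not locally optimal. There are also data with $r\sqrt\tau R\le C_*$ that admit at least two optimal controls. In both cases, all data other than $\ff$ and $\bu_d$ vanish.
\end{enumerate}
\end{theorem}

Three lemmas lead to parts (i) and (ii). Part (iii) is proved in the next subsection.

\begin{lemma}\label{crit}
For arbitrary data, an extremal that satisfies \eqref{small} is the unique optimal triplet, and $\J(\bu+\bv)\ge\J(\bu)+\frac14\N(\bv,\eta,\V)^2$ for all admissible increments.
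\end{lemma}
\begin{proof}
By Lemma \ref{b}(ii) and \eqref{L4},
\[
\Big|\int_Q\gamma\,\bp\cdot\rho(\bw,\bv)\Big|\le\frac r\lambda\max_t\|\bp(t)\|\int_0^T\|\bv\|_{\LL^4}^2\dd t\le\frac14\N^2 .
\]
Now apply \eqref{inc}.
\end{proof}

The next two lemmas use a duality identity. For an extremal, put
\[
E=(\bu,\bp)+(\xi,\varphi),\qquad D=\|\nabla\bu\|^2+\|\nabla\bp\|^2+\|\bu\|^2+\|\xi\|^2 .
\]
When $E$ is differentiated using \eqref{state} and \eqref{adj}, the terms containing $\A$, $\widetilde\A$, $\dv\bp$ and $\dv(h\bu)$ cancel. Since $\langle\U,\bp\rangle=-\|\nabla\bp\|^2$, we obtain
\begin{equation}\label{dual}
E'=-D+\langle\ff,\bp\rangle+(\bu_d,\bu)+(\xi_d,\xi)+\int_\Omega\gamma\,\bp\cdot\big(b'(\bw)\bu-b(\bw)\big).
\end{equation}

\begin{lemma}\label{short}
There is $T_0\in(0,1]$, depending only on $\Omega$, $h$ and $a_0$, with the following property. If $T\le T_0$ and $r\sqrt TR\le\lambda$, then every extremal satisfies $\max_t\|\bp(t)\|\le CR$.
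\end{lemma}
\begin{proof}
Let $T\le1$, and define $Y\ge0$ by
\[
Y^2=R^2+\int_0^TD\dd t+\|\bu(T)\|^2+\|\xi(T)\|^2 .
\]
By \eqref{R}, the Cauchy--Schwarz inequality and $r\sqrt TR\le\lambda$,
\begin{equation}\label{L1}
\int_0^T\|\bu_d\|\dd t\le R,\qquad\int_0^T\|\xi_d\|\dd t\le R,\qquad\frac r\lambda\int_0^T\|\bw^0\|_{\LL^4}^2\dd t\le R .
\end{equation}

\emph{Step 1: bounds in terms of $Y$.} The energy identities for $\bu$ and $\bp$ are
\begin{align}
\frac12\ddt\|\bu\|^2&=-\alpha\|\nabla\bu\|^2-(\gamma b(\bw),\bu)+(\xi,\dv\bu)+\langle\ff,\bu\rangle-(\nabla\bp,\nabla\bu),\label{eu}\\
-\frac12\ddt\|\bp\|^2&=-\alpha\|\nabla\bp\|^2-(\gamma b'(\bw)\bp,\bp)-(\varphi,\dv(h\bp))\nonumber\\
&\quad+(\bu-\bu_d,\bp)+(\nabla\bu,\nabla\bp).\label{ep}
\end{align}
Integrating the equations for $\xi$ and $\varphi$ gives $\max_t(\|\xi\|+\|\varphi\|)\le CY$. From \eqref{energy}, \eqref{L1} and $\|\U\|_{-1}=\|\nabla\bp\|$, we get $\max_t\|\bu\|^2\le CY^2+2R\max_t\|\bu\|$. Since $b'\ge0$ and $\|\bp(T)\|\le2Y$, integrating \eqref{ep} over $(t,T)$ gives the same inequality for $\bp$. Hence
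\begin{equation}\label{sup}
\max_t\big(\|\bu\|+\|\bp\|+\|\xi\|+\|\varphi\|\big)\le CY .
\end{equation}

\emph{Step 2: the combined identity.} Let $\Lambda=\frac12\|\bu\|^2-\frac12\|\bp\|^2+E$. We add \eqref{dual}, \eqref{eu} and \eqref{ep}. The terms $(\nabla\bu,\nabla\bp)$ cancel, and we find
\begin{equation}\label{Lam}
\Lambda'+D\le\mathcal E-\int_\Omega\mathcal F,
\end{equation}
where
\begin{align*}
\mathcal E&=\langle\ff,\bu+\bp\rangle+(\bu_d,\bu-\bp)+(\xi_d,\xi)+(\bu,\bp)+(\xi,\dv\bu)-(\varphi,\dv(h\bp)),\\
\mathcal F&=\gamma\big(b(\bw)\cdot\bu+\bp\cdot b'(\bw)\bp-\bp\cdot(b'(\bw)\bu-b(\bw))\big).
\end{align*}
By \eqref{L1} and \eqref{sup}, the time integrals of the first three terms of $\mathcal E$ are at most $CRY$. Those of the last three are at most $C\sqrt TY^2$.

At a fixed point of $Q$, consider the nonnegative symmetric form $[y,\tilde y]=\gamma\,y\cdot b'(\bw)\tilde y$, and write $[y]=[y,y]$. Since $b(\bw)=\frac12b'(\bw)(\bu+\bw^0)$,
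\[
\mathcal F=\tfrac12[\bu]+[\bp]+\tfrac12[\bu,\bw^0]-\tfrac12[\bu,\bp]+\tfrac12[\bp,\bw^0].
\]
The three mixed terms are bounded in absolute value by
\[
\tfrac18[\bu]+\tfrac12[\bw^0],\qquad\tfrac18[\bu]+\tfrac12[\bp],\qquad\tfrac12[\bp]+\tfrac18[\bw^0],
\]
respectively. Thus $\mathcal F\ge-[\bw^0]\ge-\frac{2r}\lambda|\bw||\bw^0|^2$. By \eqref{L1} and \eqref{sup},
\[
-\int_Q\mathcal F\le2R\,\|\bw\|_{\mathrm L^\infty(0,T;\LL^2)}\le CRY .
\]

\emph{Step 3: the endpoints.} By \eqref{sup}, $\Lambda(0)\le CRY$. The terminal conditions give
\[
\Lambda(T)=\|\bu(T)\|^2+\|\xi(T)\|^2-\tfrac12\|\bu^f\|^2-(\xi(T),\xi^f).
\]
Integrating \eqref{Lam}, we arrive at $Y^2\le CRY+C\sqrt TY^2$. Choose $T_0\le1$ with $C\sqrt{T_0}\le\frac12$. Then $Y\le CR$, and \eqref{sup} completes the proof.
\end{proof}

From now on $T_0$ is fixed. For long horizons we equip $\WW\times\WW$ with the equivalent norm
\[
\|(\bu,\bp)\|_*=\sup_I\big(\|\bu\|_{\WW(I)}+\|\bp\|_{\WW(I)}\big),
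\]
where $I$ again runs over all windows.

\begin{lemma}\label{long}
Let $r=0$, $\bw^0=\mathbf 0$ and $T\ge T_0$. Then there is exactly one extremal. It depends linearly on the data, and $\|(\bu,\bp)\|_*\le C_1R$, where $C_1\ge1$ depends only on $\Omega$, $h$ and $a_0$.
\end{lemma}
\begin{proof}
Existence and uniqueness follow from Lemma \ref{comp} and Theorem \ref{first}. The dependence on the data is linear because the system is. Subtracting the spatial means of $\xi,\varphi,\xi_0,\xi_d,\xi^f$ preserves \eqref{state} and \eqref{adj} and does not increase $R$. We may therefore assume that these means vanish. Note that $T_0\le\tau\le1$.

\emph{Step 1: an estimate on each window.} Put $S_I^2=R^2+\int_ID\dd t$. We claim that
\begin{equation}\label{loc}
\|\bu\|_{\WW(I)}+\|\bp\|_{\WW(I)}+\max_I\big(\|\bu\|+\|\bp\|+\|\xi\|+\|\varphi\|\big)\le CS_I .
\end{equation}
The equations bound $\partial_t\bu$ in $\mathrm L^2(I;\HH^{-1})$, and $\partial_t\xi,\partial_t\varphi$ in $\mathrm L^2(\Omega\times I)$, by $CS_I$. This proves the claim for $\bu$ and $\xi$. Choose a smooth $\chi$, supported in the interior of $I$, with $\int\chi=1$ and $|\chi|+|\chi'|\le C$. The first equation of \eqref{adj} gives
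\[
h\nabla\int_I\chi\varphi\dd t=\int_I\big[\chi'\bp+\chi(\widetilde\A\bp-\bu+\bu_d+\Delta\bu)\big]\dd t .
\]
The right side has norm at most $CS_I$ in $\HH^{-1}$. By \eqref{necas}, $\|\int_I\chi\varphi\dd t\|\le CS_I$. The bound for $\partial_t\varphi$ then yields $\max_I\|\varphi\|\le CS_I$. The same equation now bounds $\partial_t\bp$ in $\mathrm L^2(I;\HH^{-1})$ by $CS_I$, and \eqref{loc} follows.

\emph{Step 2: a weighted estimate.} Fix $s\in[0,T]$ and $\sigma\in(0,1]$. Put $\omega(t)=e^{-\sigma|t-s|}$ and $Z=\int_0^T\omega D\dd t$. By \eqref{dual},
\begin{equation}\label{Z}
\begin{aligned}
Z&=\omega(0)E(0)-\omega(T)E(T)+\int_0^T\omega'E\dd t\\
&\quad+\int_0^T\omega\big[\langle\ff,\bp\rangle+(\bu_d,\bu)+(\xi_d,\xi)\big]\dd t .
\end{aligned}
\end{equation}
Cover $[0,T]$ by windows $I_1=[0,\tau],I_2,\dots$ so that almost every point lies in at most two of them. The numbers $\omega_j=\max_{I_j}\omega$ satisfy $\omega_j\le e\min_{I_j}\omega$. Hence
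\[
\sum_j\omega_j\le C/\sigma,\qquad\sum_j\omega_jS_{I_j}^2\le C(Z+R^2/\sigma).
\]
From \eqref{loc} and $|\omega'|\le\sigma\omega$, we get
\[
\omega(0)E(0)\le CR\,\omega(0)S_{I_1}\le CR(\sqrt Z+R),\qquad\int_0^T\omega'E\dd t\le C\sigma Z+CR^2 .
\]
The terminal conditions give $-E(T)\le R^2$. By the Cauchy--Schwarz inequality, the last integral in \eqref{Z} is at most $C\sigma^{-1/2}R\sqrt Z$. Altogether,
\[
Z\le C\sigma Z+C\sigma^{-1/2}R\sqrt Z+CR^2,
\]
with $C$ independent of $\sigma$ and $s$. Fixing $\sigma$ so that $C\sigma\le\frac12$, we obtain $Z\le CR^2$. For a given window $I$, we choose $s\in I$ and conclude that $S_I\le CR$. The lemma follows from \eqref{loc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i) and (ii)]
Suppose first that $T\le T_0$. If $c_*$ is small enough, Lemma \ref{short} shows that every extremal satisfies \eqref{small}. An extremal exists by Lemma \ref{comp} and Theorem \ref{first}. Both assertions now follow from Lemma \ref{crit}.

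Suppose next that $T>T_0$, so that $rR\le c_*/\sqrt{T_0}$. By Lemma \ref{crit}, it is enough to construct one extremal satisfying \eqref{small}. Given $(\bu,\bp)\in\WW\times\WW$, let $\Phi(\bu,\bp)$ be the pair supplied by Lemma \ref{long} when $\ff$ and $\bu_d$ are replaced by
\[
\ff-\gamma b(\bu+\bw^0)\qquad\text{and}\qquad\bu_d+\gamma b'(\bu+\bw^0)\bp .
\]
A fixed point of $\Phi$ gives an extremal of the nonlinear problem.

Consider the ball $\|(\bu,\bp)\|_*\le2C_1R$. On this ball, $\bu+\bw^0$ and $\bp$ have norm at most $CR$ in $\LL^4(\Omega\times I)$ for every window $I$. By Lemma \ref{b} and H\"older's inequality, the two added terms have norm at most $CrR^2$ in $\LL^2(\Omega\times I)$. As maps from the ball into that space, they are Lipschitz with constant $CrR$. Lemma \ref{long} then shows that
\[
\|\Phi(\bu,\bp)\|_*\le C_1R+CrR^2,
\]
and that $\Phi$ has Lipschitz constant at most $CrR$ on the ball. For small $c_*$, the map $\Phi$ is a contraction of the ball into itself. Its fixed point satisfies $\max_t\|\bp\|\le CR$, which implies \eqref{small} after a further reduction of $c_*$.
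\end{proof}

\begin{remark}
For fixed data on $[0,1]$, the number $R$ stays bounded as $T\to0$. Hence part (ii) applies on a short horizon to any data and any viscosity. For time periodic $\ff,\bw^0,\bu_d,\xi_d$ and fixed initial and final data, $R$ stays bounded as $T\to\infty$. Hence a single smallness condition gives part (i) for all horizons. For $T>T_0$, we do not exclude further, nonoptimal extremals that violate \eqref{small}.
\end{remark}

\begin{remark}\label{wrong}
The matrix $b'(\bw)$ in \eqref{adj} cannot be replaced by the scalar $2|\bw|$ of \cite[Lemma 2.2(vi)]{M}. To see this, take $\bu,\bp\in\mathrm C_c^\infty(Q;\R^2)$ that are linearly independent at some point, with $\bp$ satisfying \eqref{small}. Let $\bw^0,\bu_0,\bu^f,\xi_0$ and $\varphi$ vanish. Define $\xi$ by \eqref{param}, and put $\xi^f=\xi(T)$ and $\U=\Delta\bp$. Finally, define $\ff,\bu_d,\xi_d$ so that \eqref{state} and \eqref{adj} hold. By Lemma \ref{crit}, $\U$ is the unique optimal control. An adjoint pair for the scalar version, with $\U=\Delta\bp$, would have the same $\bp$ and therefore the same $\varphi$. Subtracting the two systems would give $b'(\bu)\bp=2|\bu|\bp$ almost everywhere. This fails on the open set where $\bu$ and $\bp$ are independent.
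\end{remark}

\subsection{Nonuniqueness of optimal control at the threshold}
Both examples are built from a vortex of diameter comparable to $\sqrt\tau$.

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Multiplying all unknowns and data by $r$ turns the friction factor into $1$. It multiplies $\J$ by $r^2$ and $R$ by $r$. We may thus assume that $r=1$. All data except $\ff$ and $\bu_d$ are set to zero.

\emph{Step 1: the vortex.} Fix a disc $B(x_0,\ell_0)\subset\Omega$ with $\ell_0\le1$. Fix also a nonzero $\theta\in\mathrm C_c^\infty(0,1)$ and a nonzero radial $\zeta\in\mathrm C_c^\infty(B(0,1))$. With $\ell=\ell_0\sqrt\tau$, put
\[
\bpsi(x,t)=\theta(t/\ell^2)\,(\nabla^\perp\zeta)\big((x-x_0)/\ell\big),\qquad\bz=\ell^{-2}\bpsi .
\]
These fields are divergence free and compactly supported in $Q$. A change of variables gives
\begin{equation}\label{psi}
\begin{gathered}
\|\bpsi\|_{\LL^\infty(Q)}+\|\partial_t\bpsi\|_{\LL^2(Q)}+\|\widetilde\A\bpsi\|_{\LL^2(Q)}\le C,\qquad\|\nabla\bpsi\|_{\LL^2(Q)}\le C\ell,\\
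\|b(\bpsi)\|_{\LL^2(Q)}\le C\ell^2,\qquad\int_Q\gamma|\bpsi|^3\ge c\ell^4 .
\end{gathered}
\end{equation}
The fields $\partial_t\bz$ and $b(\bz)$ are odd about $x_0$, so they have zero spatial mean. By the Poincar\'e--Wirtinger inequality on $B(x_0,\ell)$, their $\HH^{-1}$ norms are at most $C\ell$ times their $\LL^2$ norms. Consequently,
\begin{equation}\label{z}
\|\bz\|_\WW+\|\gamma b(\bz)\|_\UU\le C/\ell .
\end{equation}
For any $s\in\R$, the flow $s\bz$ has zero elevation and vanishes at $t=T$.

\emph{Step 2: an extremal that is not locally optimal.} For $\kappa>0$, set
\[
\bu=\mathbf 0,\quad\xi=\varphi=0,\quad\bp=\kappa\bz,\quad\U=\Delta\bp,\quad\ff=-\Delta\bp,\quad\bu_d=\partial_t\bp-\widetilde\A\bp .
\]
This is an extremal, and $R\le C\kappa(\ell^{-1}+\sqrt\tau\ell^{-2})\le C\kappa/\sqrt\tau$. Since $\rho(0,s\bz)=s^2b(\bz)$ for $0<s\le1$, we infer from \eqref{inc}, \eqref{psi} and \eqref{z} that
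\[
\J(s\bz)-\J(\mathbf 0)\le Cs^2\ell^{-2}-\kappa s^2\int_Q\gamma|\bz|^3\le(C-c\kappa)s^2\ell^{-2}.
\]
Taking $\kappa=2C/c$ proves the first assertion.

\emph{Step 3: data for the second assertion.} Let $\mathcal Z=\UU\times\LL^2(Q)$, with the Hilbert norm
\[
\|(\mathbf g,\bv)\|_{\mathcal Z}^2=\|\mathbf g\|_\UU^2+\tau^{-1}\|\bv\|_{\LL^2(Q)}^2 .
\]
We identify the data with $d=(\ff,\tau\bu_d)\in\mathcal Z$, so that $R\le\|d\|_{\mathcal Z}$. For $\bu\in\WW_0$, put $P(\bu)=(G(\bu),\bu)$, and let $F(\bu)$ be the cost of $\bu$ for $d=0$. For general $d$, the cost is $F(\bu)-(d,P(\bu))_{\mathcal Z}$ up to a term independent of $\bu$. The function
\[
m(d)=\min_{\bu\in\WW_0}\big[F(\bu)-(d,P(\bu))_{\mathcal Z}\big]
\]
is finite by Lemma \ref{comp}. It is concave and upper semicontinuous, and $m(0)=0$. Set
\[
P_0=\tfrac13P(2\bz)+\tfrac23P(-\bz)=\big(\tfrac23\gamma b(\bz),\mathbf 0\big).
\]
By \eqref{z}, every $d$ satisfies
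\[
m(d)+(d,P_0)_{\mathcal Z}\le\tfrac13F(2\bz)+\tfrac23F(-\bz)\le C\ell^{-2}.
\]
Hence, for $\varepsilon\in(0,1]$, the concave upper semicontinuous function
\[
\Gamma(d)=m(d)+(d,P_0)_{\mathcal Z}-\tfrac\varepsilon2\|d\|_{\mathcal Z}^2
\]
attains its maximum at some $d_*$. From $\Gamma(d_*)\ge\Gamma(0)=0$, we get
\begin{equation}\label{dstar}
\|d_*\|_{\mathcal Z}\le C\varepsilon^{-1/2}\ell^{-1}.
\end{equation}

\emph{Step 4: a consequence of uniqueness.} Suppose that the problem with data $d_*$ has only one optimal flow $\bu$. Fix $d\in\mathcal Z$, and let $\bu_s$ be an optimal flow for $d_*+sd$, where $0<s\le1$. Comparison with the zero flow gives
\[
\tfrac\tau2\|P(\bu_s)\|_{\mathcal Z}^2\le F(\bu_s)\le(d_*+sd,P(\bu_s))_{\mathcal Z},
\]
so $P(\bu_s)$ and $F(\bu_s)$ are bounded. Comparison with $\bu$ gives
\[
F(\bu_s)-(d_*,P(\bu_s))_{\mathcal Z}\le m(d_*)+s\,(d,P(\bu_s)-P(\bu))_{\mathcal Z}.
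\]
Thus $(\bu_s)$ is minimizing for $d_*$ as $s\to0$. Lemma \ref{comp} and uniqueness imply that $P(\bu_s)\rightharpoonup P(\bu)$. Since $m(d_*+sd)\ge m(d_*)-s(d,P(\bu_s))_{\mathcal Z}$, we have
\[
0\ge\frac{\Gamma(d_*+sd)-\Gamma(d_*)}s\ge(d,P_0-P(\bu_s)-\varepsilon d_*)_{\mathcal Z}-\frac{\varepsilon s}2\|d\|_{\mathcal Z}^2 .
\]
Letting $s\to0$, with $d$ arbitrary, yields $P(\bu)=P_0-\varepsilon d_*$. By \eqref{dstar} and $\ell=\ell_0\sqrt\tau$,
\begin{equation}\label{near}
\|G(\bu)-\tfrac23\gamma b(\bz)\|_\UU\le C\sqrt\varepsilon/\ell,\qquad\|\bu\|_{\LL^2(Q)}\le C\sqrt\varepsilon .
\end{equation}

\emph{Step 5: the contradiction.} The first bound in \eqref{near}, together with \eqref{psi}, gives
\[
\int_0^T\langle G(\bu),\bpsi\rangle\dd t\ge\tfrac23\ell^{-4}\int_Q\gamma|\bpsi|^3-C\sqrt\varepsilon\ge c-C\sqrt\varepsilon .
\]
On the other hand, the elevation drops out of this integral because $\dv\bpsi=0$. The second bound in \eqref{near} therefore gives
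\[
\int_0^T\langle G(\bu),\bpsi\rangle\dd t=\int_Q\big[\bu\cdot(\widetilde\A\bpsi-\partial_t\bpsi)+\gamma b(\bu)\cdot\bpsi\big]\le C\sqrt\varepsilon .
\]
These inequalities are incompatible for a small $\varepsilon$ depending only on $\Omega$, $h$ and $a_0$. For this $\varepsilon$, the data $d_*$ admit two optimal flows. Their controls differ by Lemma \ref{diff}. Finally, \eqref{dstar} gives $R\le C/\sqrt\tau$.
\end{proof}

\subsection{Second order conditions of optimality}
For large data, an extremal need not be locally optimal, as we have just seen. Formula \eqref{inc} still gives a test that requires no restriction on the data or the horizon. Fix an extremal. For $\bv\in\WW_0$, put
\[
\eta_\bv(t)=-\int_0^t\dv(h\bv)\dd s,\qquad\V_\bv=\partial_t\bv+\A\bv+\gamma b'(\bw)\bv+\nabla\eta_\bv,
\]
and define
\[
\mathcal Q(\bv)=\N(\bv,\eta_\bv,\V_\bv)^2-\int_Q\gamma\,\bp\cdot b''(\bw;\bv).
\]

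\begin{theorem}\label{second}
Let the data and $T>0$ be arbitrary, and let $(\bu,\xi,\U)$ be an extremal.
\begin{enumerate}
\item[(i)] If it is locally optimal, then $\mathcal Q\ge0$ on $\WW_0$.
\item[(ii)] We have $\mathcal Q>0$ on $\WW_0\setminus\{\mathbf 0\}$ if and only if there is $\delta>0$ such that
\[
\J(\bu+\bv,\xi+\eta,\U+\V)\ge\J(\bu,\xi,\U)+\delta\|\V\|_\UU^2
\]
for all admissible increments with $\|\V\|_\UU\le\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{diff}, we may replace $\|\V\|_\UU$ by $\|\bv\|_\WW$ in the growth condition. Let $s_k\to0^+$ and $\bv_k\rightharpoonup\bv$ in $\WW_0$. The control increment belonging to $s_k\bv_k$ is $s_k\V_{\bv_k}+\gamma\rho(\bw,s_k\bv_k)$, and its second term is $O(s_k^2)$ in $\UU$. Along a subsequence, $\bv_k\to\bv$ almost everywhere, with a common majorant in $\mathrm L^{8/3}(Q)$. Since $\bp\in\LL^4(Q)$, Lemma \ref{b} and dominated convergence turn \eqref{inc} into
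\begin{equation}\label{exp}
\frac{2}{s_k^2}\big(\J(\bu+s_k\bv_k)-\J(\bu)\big)=\N(\bv_k,\eta_{\bv_k},\V_{\bv_k})^2-\int_Q\gamma\,\bp\cdot b''(\bw;\bv)+o(1).
\end{equation}
The choice $\bv_k=\bv$ proves (i). It also shows that quadratic growth implies $\mathcal Q(\bv)>0$ for $\bv\ne\mathbf 0$.

Conversely, assume that $\mathcal Q$ is positive and that quadratic growth fails. Then there are $s_k\to0^+$ and $\bv_k\in\WW_0$ with $\|\bv_k\|_\WW=1$ and $\J(\bu+s_k\bv_k)-\J(\bu)\le s_k^2/k$. We may assume that $\bv_k\rightharpoonup\bv$. By \eqref{exp} and weak lower semicontinuity, $\mathcal Q(\bv)\le0$, so $\bv=\mathbf 0$. Now \eqref{exp} gives $\N(\bv_k,\eta_{\bv_k},\V_{\bv_k})\to0$. The definition of $\V_{\bv_k}$ and \eqref{bH} then show that $\partial_t\bv_k\to\mathbf 0$ in $\UU$. Hence $\|\bv_k\|_\WW\to0$, a contradiction.
\end{proof}

\begin{remark}
The contribution of the set $\{\bw=\mathbf 0\}$ to $\mathcal Q$ cannot be omitted. In Step 2 of the proof of Theorem \ref{main}(iii), we have $\bw\equiv\mathbf 0$. The rest of $\mathcal Q$ is then positive definite, yet the extremal is not locally optimal.
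\end{remark}

\end{document}
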